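# Statistical and Computational Limits of Likelihood Based Hierarchical Clustering with Gaussian Errors

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines, up to logarithmic factors, how accurately pairwise similarities must be measured for a hierarchical clustering of $n$ objects to be recovered exactly. The errors are independent and Gaussian with known variances. The variances, the shape of the tree and its similarity values are otherwise arbitrary. The answer is given by an explicit margin $\Delta$.

A polylogarithmic value of $\Delta^2$ always suffices. In polynomial time, $\Delta^2$ of order $\min(d,\sqrt n)$ times logarithmic factors suffices, where $d$ bounds the number of children of each non-root node. Under the planted clique conjecture, this cannot be improved by any power of $n$. For $d=2$ the minimax threshold is $\Delta=(2+\sqrt2+o(1))\sqrt{\log n}$, and a greedy algorithm attains it. In contrast, there are binary trees with two variance levels and $\Delta^2$ of order $n$ on which the maximum likelihood tree is wrong, with or without a penalty on the number of links.

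## I. Introduction

Hierarchical clustering arranges a set of objects in a tree, usually on the basis of imperfect measurements of their similarity. Castro, Coates and Nowak [1] posed this task as an estimation problem. An unknown tree determines the ideal similarities, and each is observed with its own error. In their application, the identification of a network from delay measurements, the error variances differ by orders of magnitude. They proposed a greedy algorithm, the Agglomerative Likelihood Tree (ALT), and a global estimator, the Maximum Likelihood Tree (MLT). They proved both consistent for a fixed binary tree as the errors vanish, and left general performance guarantees open.

This paper gives such guarantees for the Gaussian model of [1] with known variances. They are stated in terms of a margin $\Delta$, the distance from the true similarities to the nearest ones that lack a true cluster. We prove the following.

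- Every tree can be recovered once $\Delta^2$ is polylogarithmic in $n$. On every single instance, any procedure that avoids false clusters with probability $1-1/n$ needs $\Delta^2$ of order at least $\log n$.
- If non-root nodes have at most $d$ children, polynomial time costs a factor $\min(d,\sqrt n)$ in $\Delta^2$, up to logarithms. This is essentially optimal under the planted clique conjecture.
- For $d=2$, merging by lower confidence bounds is minimax optimal, including the constant.
- With unequal variances, the MLT can need $n/\log n$ times as many measurements as this greedy rule, up to a constant, even on a binary tree.

Earlier finite-sample results concern more special settings. Balakrishnan *et al.* [2] analyze spectral clustering of balanced hierarchies at a common noise level. Ghoshdastidar *et al.* [3] treat linkage methods on perfectly balanced hierarchies. Gascuel and Steel [4] study Gaussian errors of equal variance in terms of the shortest link. Krishnamurthy [5] bounds the minimax risk for any known finite family of Gaussian means. He shows that maximum likelihood is minimax for perfectly balanced hierarchies with known gaps and equal variances. Here the similarity values are unknown and the variances differ, and that conclusion fails.

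Two ingredients of the margin have precedents. Roch [6] showed the benefit of averaging over subtrees in phylogenetics. Chen, Suh and Goldsmith [7] showed the role of the minimum cut in recovering labels from pairwise differences. We know of no earlier characterization, statistical or computational, that covers arbitrary trees and variances.

Sections II and III describe the model and the likelihood estimators. Section IV states the limits of recovery, and Section V presents the algorithms that reach them. Section VI interprets the results for networks, and Section VII contains closing remarks. The proofs are in Section VIII.

## II. Problem Statement

Let $S$ be a set of $n\ge3$ objects. Let $T$ be a rooted tree with leaves $S$ in which every non-leaf node has at least two children. Write $f(v)$ for the parent of $v$, and $S(v)$ for its *cluster*, the set of leaves below it. A node is *inner* if it is neither a leaf nor the root. Let $\mathcal F_d$ be the set of trees whose inner nodes have at most $d$ children. The degree of the root is unrestricted.

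Each non-leaf node has a value $\gamma_v$, and each inner node has a positive gap $\delta_v=\gamma_v-\gamma_{f(v)}$. The similarity $\gamma_{ij}$ is the value of the nearest common ancestor of $i$ and $j$. Symmetric arrays of this form, called *tree similarities*, are exactly those with $\gamma_{ij}\ge\min(\gamma_{ik},\gamma_{kj})$ for all distinct $i,j,k$. They determine their trees: a set is a cluster exactly when all similarities inside it exceed all similarities leaving it.

For each unordered pair we observe, independently,
$$x_{ij}\sim\mathcal N(\gamma_{ij},1/w_{ij}).\tag{1}$$
The weights $0<w_{ij}<\infty$ are known, while $T$ and $\gamma$ are not. The goal is to recover $T$ exactly.

For disjoint $A,B\subseteq S$, let $w(A,B)$ be the total weight between them, and $\bar x(A,B)$ the weighted mean of the corresponding observations. For two such blocks with no pair in common, the *contrast*
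$$Z(A,B;A',B')=\frac{\bar x(A,B)-\bar x(A',B')}{\sqrt{1/w(A,B)+1/w(A',B')}}$$
is Gaussian with unit variance.

A *split* of an inner node $v$ divides $S(v)$ into two nonempty unions $A,B$ of child clusters. Define
$$\mu_v=\min_{\text{splits }(A,B)}w(A,B),\qquad \nu_v=\min_{\text{siblings }v'\text{ of }v}w(S(v),S(v')).$$
The *margin* is
$$\Delta=\min_{v\text{ inner}}\Delta_v,\qquad \Delta_v=\frac{\delta_v}{\sqrt{1/\mu_v+1/\nu_v}},\tag{2}$$
with $\Delta=\infty$ for the star tree. Repeating all measurements $N$ times multiplies $\Delta^2$ by $N$.

Below, $Q$ is the standard normal tail function, and $C,c>0$ are absolute constants that may change between occurrences. Algorithms may use real arithmetic and randomization.

## III. Likelihood Formulation

Put $\|u\|_w^2=\sum_{i<j}w_{ij}u_{ij}^2$. Under (1), the Maximum Penalized Likelihood Tree (MPLT) of [1] minimizes
$$\tfrac12\inf_{\gamma'\text{ with tree }T'}\|x-\gamma'\|_w^2+\lambda\,n(T')\tag{3}$$
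over all trees $T'$. Here $n(T')$ is the number of inner nodes and $\lambda\ge0$. The MLT is the case $\lambda=0$. The ALT repeatedly merges the two current clusters with the largest $\bar x(A,B)$.

We will use the standard fact that Gaussian data can be divided into independent *copies*. Let $x\sim\mathcal N(\theta,1/w)$, and let positive $p_1,\dots,p_N$ sum to one. Draw independent $g_k\sim\mathcal N(0,1/(p_kw))$. The variables $x+g_k-\sum_lp_lg_l$ are then independent, with laws $\mathcal N(\theta,1/(p_kw))$.

## IV. Characterization of the Recovery Limits

Our starting point is that local comparisons certify a whole tree.

*Lemma 1:* Let $T$ be a tree and $\gamma'$ any tree similarity. Suppose that for every inner node $v$ of $T$, split $(A,B)$ of $v$ and sibling $v'$ of $v$,
$$\max_{A\times B}\gamma'>\min_{S(v)\times S(v')}\gamma'.\tag{4}$$
Then every cluster of $T$ is a cluster of $\gamma'$.

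It follows that the local formula (2) is a global distance.

*Proposition 1:* $\Delta$ is the minimum of $\|\gamma-\gamma'\|_w$ over tree similarities $\gamma'$ that lack some cluster of $T$.

The main result says that this distance alone controls recovery.

*Theorem 1:* For all weights and all tree similarities, $T$ can be recovered with probability at least $1-1/n$:

- (a) with unrestricted running time, if $\Delta^2\ge C\log^{40}n$;
- (b) in polynomial time, if $\Delta^2\ge C\sqrt n\,\log^7n$;
- (c) in polynomial time, given $d$, if $T\in\mathcal F_d$ and $\Delta^2\ge Cd\log n$.

The running time in (c) is polynomial in $n$ uniformly in $d$.

A lower bound for an individual instance must exclude procedures that simply guess it. Call a procedure *reliable* if, for every tree similarity, its output contains a false cluster with probability at most $1/n$. Such a procedure can abstain by returning the star tree.

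*Proposition 2:* If a reliable procedure returns $T$ at $\gamma$ with probability at least $1/2$, then
$$\Delta^2\ge Q^{-1}(1/n)^2=(2-o(1))\log n.$$
Conversely, the estimators in Theorem 1(a) and (c) can be made reliable, with a larger $C$ and success probability $1-2/n$. For fixed $d$, the latter remains polynomial.

*Remark 1:* Thus part (a) is optimal on every instance up to a polylogarithmic factor. For bounded $d$, part (c) is optimal on every instance up to a constant.

The additional factors in (b) and (c) reflect a computational obstacle.

*Theorem 2:* Let $2\le d<n$. Suppose a polynomial-time algorithm recovers $T$ with probability at least $1/2$ whenever all weights equal one, $T\in\mathcal F_d$ and $\Delta^2\ge d/(300\log n)$. Then a polynomial-time algorithm finds a $d$-clique planted in $G(n,1/2)$ with probability at least $1/2-o(1)$.

*Remark 2:* The planted clique conjecture, in its search form, rules this out for $d\le n^{1/2-\epsilon}$ and any fixed $\epsilon>0$. Under it, part (c) is optimal within a factor $O(\log^2n)$ in that range, and the exponent $1/2$ in part (b) is optimal.

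One might expect the MLT to achieve part (a). It does not.

*Theorem 3:*

- (a) For infinitely many $n$ there is a binary tree, with weights taking two values and $\Delta^2\ge cn$, such that with probability tending to one $T$ does not minimize (3) for any $\lambda\ge0$.
- (b) If $T$ is binary and $\Delta^2\ge Cn\log n$, the MLT equals $T$ with probability at least $1-1/n$.

*Remark 3:* No margin is sufficient for the ALT. Take $\gamma_{12}=1$, $\gamma_{13}=\gamma_{23}=0$, $w_{12}=w_{13}=\Omega$ and $w_{23}=1/\Omega$. As $\Omega\to\infty$ the margin diverges, yet the ALT first merges objects 2 and 3 with probability tending to $1/2$.

## V. Hierarchical Clustering Algorithms

### A. Agglomeration by Confidence Bounds

The *Confidence Agglomerative Tree* (CAT) has one parameter $z$. It starts from the singletons and repeats the following steps while at least three clusters remain.

1. Choose the pair $A,B$ maximizing the score $\bar x(A,B)-z/\sqrt{w(A,B)}$.
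2. If $Z(A,B;\,A\cup B,\,S\setminus(A\cup B))>z$, merge $A$ and $B$. Otherwise stop.

The remaining clusters become the children of the root. With a heap, the running time is $O(n^2\log n)$.

*Theorem 4:*

- (a) Let $0<\alpha<1$, $z=\sqrt{2\log(3n^2/\alpha)}$ and $z'=\sqrt{2\log(2n/\alpha)}$. If $T\in\mathcal F_2$ and $\Delta>z+z'$, the CAT equals $T$ with probability at least $1-\alpha$.
- (b) For each $\epsilon\in(0,1)$ there are weights for which every estimator has worst-case error probability tending to one over the instances with $T\in\mathcal F_2$ and $\Delta\ge(2+\sqrt2-\epsilon)\sqrt{\log n}$.

Taking $\alpha=1/\log n$ shows that $(2+\sqrt2)\sqrt{\log n}$ is the sharp threshold for $\mathcal F_2$.

### B. Reduction to a Flat Problem

A node with many children has exponentially many partial clusters, so the union bound behind Theorem 4 is unavailable. Using a fresh copy of the data for each merge would cost a factor $n$. We instead restrict the merges to a small family of sets determined by $T$ and the weights.

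Let $V$ have at most $n$ elements. An array $\theta$ on the pairs of $V$ is *flat* if $V$ can be partitioned into *groups* such that $\theta$ is a positive constant within each group and nonpositive between groups. The constant may depend on the group.

Given weights on the pairs and $K\subseteq V$ with $|K|\ge2$, let $\mu(K)$ be the minimum cut weight of the complete graph on $K$. A *$z$-solver* receives independent $y_e\sim\mathcal N(\theta_e,1/w_e)$ and returns a partition of $V$ into *classes*. For every flat $\theta$, with probability at least $1-n^{-10}$:

- (S1) each class lies within a group;
- (S2) if $K$ lies in a group with constant $\theta_K$, and $\theta_K\sqrt{\mu(K)}\ge z$, then $K$ lies within a class.

Call $K\subseteq U$, $|K|\ge2$, *strong in* $U$ if $\mu(K')<\mu(K)$ whenever $K\subsetneq K'\subseteq U$. These are the strong components of Benczúr and Karger [8]. Any two are nested or disjoint, since $\mu(K\cup K')\ge\min(\mu(K),\mu(K'))$ for intersecting sets. They can be listed by splitting $U$ recursively along minimum cuts and keeping the sets whose $\mu$ exceeds that of all their ancestors.

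The reduction divides the data into four equal copies $x^1,\dots,x^4$. In its description, $w$ denotes the weights of one copy. It starts from the partition $P$ into singletons and repeats steps 1–3 until one part remains.

1. Form the thresholds $\bar x^1(A,B)+jz/(n\sqrt{w(A,B)})$, for distinct $A,B\in P$ and integers $|j|\le8n$.
2. For each threshold $t$, in decreasing order, run the solver on $V=P$ with data $\bar x^2(A,B)-t$. For each $K$ that is strong in a returned class, choose a minimum cut $(A_K,B_K)$. Call $K$ a *candidate* if
$$\ell(K):=\bar x^1(A_K,B_K)-\frac{4z}{\sqrt{\mu(K)}}\ge t\quad\text{and}\quad\bar x^3(A_K,B_K)-\frac{2z}{\sqrt{\mu(K)}}\ge t.$$
3. At the first threshold that has a candidate, merge the parts of the candidate with the largest $\ell$. If no threshold has one, merge all parts.

Ties are broken by fixed rules, with the cut depending only on $K$ and the weights. The merges form a tree $T^+$. For each non-leaf node $k$, let $W_k$ be the total weight of the pairs with nearest common ancestor $k$, and $m_k$ their weighted mean in $x^4$. The algorithm finally contracts the link above each inner node $k$ unless
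$$m_k-m_{f(k)}>z\sqrt{1/W_k+1/W_{f(k)}}.\tag{5}$$

*Proposition 3:* Given a $z$-solver with $z\ge C\sqrt{\log n}$, this algorithm recovers $T$ with probability at least $1-1/n$ if the original margin is at least $14z$. If $T\in\mathcal F_d$, then (S2) is needed only for $|K|\le d$.

### C. Solving the Flat Problem

Theorem 1 follows immediately from Proposition 3 and the next result.

*Proposition 4:* There are solvers with

- (a) $z^2=C\log^{40}n$ and unrestricted running time;
- (b) $z^2=C\sqrt n\log^7n$ and polynomial running time;
- (c) $z^2=Cd\log n$ and polynomial running time, with (S2) restricted to $|K|\le d$.

Parts (a) and (b) rest on two lemmas. In both, $\theta$ is flat and an edge is *good* if $\theta_e>0$. A *sample* consists of independent $\mathcal N(\theta_e,1)$ variables on the edges of a graph. Put $L=\lceil2\log_2n\rceil+1$. "With high probability" means that the failure probability can be made at most any prescribed negative power of $n$ by enlarging the constants.

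The first lemma removes every bad edge from an arbitrary graph, at a small cost in clearly good edges.

*Lemma 2:* Let $H$ have $|H|$ edges and $v(H)$ non-isolated vertices, and let $s>0$ and $0<\varepsilon\le1$. From $L$ samples one can find in polynomial time a subgraph that, with high probability, has only good edges and omits at most
$$\varepsilon|H|+CL^{14}\varepsilon^{-6}s^{-2}\,v(H)$$
of the edges with $\theta_e\ge s$.

This does not help when the good edges are a tiny fraction of the graph. The second lemma handles that case.

*Lemma 3:* Let $G$ be a graph on $V$, and let $s_0=C\sqrt L$. From $O(L^3)$ samples one can, with high probability, select a set of good edges whose removal leaves no edge with $\theta_e\ge s_0$ and ensures the following for every $s=s_02^{-j}\ge1/(2n)$:
$$\text{every }K\subseteq V\text{ spans at most }M|K|/s^2\text{ edges with }\theta_e\ge s.\tag{6}$$
Here $M=CL^{35}$ with unrestricted running time, and $M=C\sqrt n\,L^2$ in polynomial time.

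## VI. Network Topology Identification

In the network model of [1], the objects are receivers. Suppose each ordered pair is probed $N$ times, with known variance $\sigma_{ij}^2$ per probe. Combining the two directions gives (1) with $w_{ij}=N(\sigma_{ij}^{-2}+\sigma_{ji}^{-2})$.

Let $\Delta_{(1)}$ be the margin for $N=1$. For a topology in $\mathcal F_2$, the CAT succeeds with probability tending to one when
$$N\ge(2+\sqrt2+\epsilon)^2\log n\,/\,\Delta_{(1)}^2.$$
On the same network, every reliable procedure needs $N\ge(2-o(1))\log n/\Delta_{(1)}^2$. For small $\epsilon$ and large $n$, these bounds differ by a factor of less than six.

Formula (2) also shows that small gaps near the sender need not be the hardest to detect. Suppose all weights equal $\sigma^{-2}$ and the receivers branch off a single path one at a time. A node with $k$ receivers below it has $\mu_v=(k-1)/\sigma^2$ and $\nu_v=k/\sigma^2$. It therefore needs only a gap of order $\sigma\sqrt{\log n/k}$. Arguments that bound each measurement error separately require gaps of order $\sigma\sqrt{\log n}$ everywhere.

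## VII. Final Remarks

For independent Gaussian errors with known variances, one margin describes the difficulty of recovering any hierarchy. The factor that efficient computation adds is governed by the branching degree. Maximum likelihood does not reach these limits, because it can interleave similar subtrees at little cost and use the freed parameters to fit noise.

Several questions remain open. The logarithmic powers in Theorem 1(a) and (b) are large, and those two algorithms are not intended for practical use. We do not know whether $\Delta^2\ge C\log n$ suffices for all trees. The lower bounds in Theorems 2 and 4(b) use a root of high degree, and we have not proved them for trees whose root degree is also bounded. Unknown variances and correlated errors are not covered.

## VIII. Proofs of the Results

We use three published facts.

- *Cut counting* [9]. For an integer $j\ge1$, a connected weighted graph on at most $n$ vertices has at most $n^{2j}$ cuts of weight at most $j$ times the minimum.
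- *Matrix Gaussian series* [10]. For symmetric matrices $A_e$ of order at most $n$ and independent standard normal $\xi_e$, we have $\Pr(\|\sum\xi_eA_e\|\ge t)\le2n\exp(-t^2/(2\|\sum A_e^2\|))$.
- *Cheeger's inequality* [11]. If the normalized Laplacian of a graph has second eigenvalue $\lambda_2$, every cut has conductance at least $\lambda_2/2$. A cut of conductance at most $\sqrt{2\lambda_2}$ can be found in polynomial time.

Semidefinite programs are treated as solved exactly. A sufficiently small inverse-polynomial error in their objectives does not affect the arguments.

### A. Proof of Lemma 1

For inner $v$, let $a_v$ be the minimum over splits of the left side of (4). For leaves, put $a_v=\infty$. We show, from the leaves upward, that $\gamma'\ge a_v$ within $S(v)$.

Suppose this holds for the children of a node $u$. For two children $v,v'$, let $b$ be the minimum of $\gamma'$ on $S(v)\times S(v')$. By (4), $b<\min(a_v,a_{v'})$. In a tree similarity, $\gamma'_{ik}>\gamma'_{ij}$ implies $\gamma'_{kj}=\gamma'_{ij}$. Hence $\gamma'=b$ on the whole block.

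If $u$ is inner, the blocks with $b\ge a_u$ connect its children, by the definition of $a_u$. Therefore $a_v>a_u$ for each child $v$, and $\gamma'\ge a_u$ throughout $S(u)$. This completes the induction.

Now take an inner $v$, with $i\in S(v)$ and $j\notin S(v)$. Let $v^\circ$ be the child of their nearest common ancestor that contains $i$. Then $\gamma'_{ij}<a_{v^\circ}\le a_v$, so $S(v)$ is a cluster of $\gamma'$. ∎

### B. Proof of Proposition 1

If $\gamma'$ lacks a cluster, (4) fails for some node $v$, split and sibling. For $t$ between its two sides,
$$\|\gamma-\gamma'\|_w^2\ge\mu_v(\gamma_v-t)_+^2+\nu_v(t-\gamma_{f(v)})_+^2\ge\Delta_v^2.$$

Conversely, choose $v$, $(A,B)$ and $v'$ attaining $\Delta$, $\mu_v$ and $\nu_v$. Put $t=(\mu_v\gamma_v+\nu_v\gamma_{f(v)})/(\mu_v+\nu_v)$. If $v'$ is inner, then $t\le\gamma_{v'}$, since otherwise
$$\Delta_v^2\ge\nu_v(t-\gamma_{f(v)})^2>\nu_{v'}\delta_{v'}^2>\Delta_{v'}^2.$$
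Replacing $\gamma$ by $t$ on $A\times B$ and on $S(v)\times S(v')$ thus gives a tree similarity. It is at distance $\Delta$ and lacks the cluster $S(v)$. ∎

### C. Proof of Proposition 2

Let $\gamma'$ attain the minimum in Proposition 1. A reliable procedure returns $T$ at $\gamma'$ with probability at most $1/n$. By the Neyman–Pearson lemma, it does so at $\gamma$ with probability at most $Q(Q^{-1}(1/n)-\Delta)$. This gives the lower bound.

For the converse, compute an estimate $\widehat T$ from one of two equal copies. On the other copy, test whether $Z(A,B;S(v),S(v'))>Q^{-1}(1/n)$ for every inner node, split and sibling of $\widehat T$. Return $\widehat T$ if all tests pass, and the star otherwise. In case (c), also return the star if $\widehat T\notin\mathcal F_d$, so that there are at most $2^dn^2$ tests.

If $\widehat T$ has a false cluster, Lemma 1 gives a contrast with nonpositive mean. That test passes with probability at most $1/n$, so the procedure is reliable.

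Suppose $\widehat T=T$. By cut counting, with high probability every split with weight in $[j\mu_v,(j+1)\mu_v)$ has standardized error at most $C\sqrt{j\log n}$, simultaneously for all $v$ and $j\ge1$. Its mean thus has error at most $C\sqrt{\log n/\mu_v}$. The sibling blocks have errors at most $C\sqrt{\log n/\nu_v}$. Every contrast is then at least $\Delta/\sqrt2-C\sqrt{\log n}$, and all tests pass. ∎

### D. Proof of Theorem 2

We use a Bernoulli-to-Gaussian kernel, as in [12], [13]. Put $\delta=1/(10\sqrt{\log n})$, and let $p_a$ be the $\mathcal N(a,1)$ density. Let $g$ be $p_\delta$ conditioned on $\{p_\delta\le\frac32p_0\}$. The excluded set has probability
$$Q\big(\delta^{-1}\log\tfrac32-\delta/2\big)\le n^{-8}.$$
Thus $g\le2p_0$, and $2p_0-g$ is a density. Both can be sampled by rejection.

Replace each edge of the input graph by a draw from $g$, and each non-edge by a draw from $2p_0-g$. Given the clique, the result is within total variation $n^{-6}$ of model (1) with unit weights, $\gamma=\delta$ inside the clique and $\gamma=0$ elsewhere.

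The only inner node of this tree is the clique. It has $\mu_v=d-1$ and $\nu_v=d$, so $\Delta^2\ge\delta^2d/3=d/(300\log n)$. Recovering the tree reveals the clique. ∎

### E. Proof of Theorem 3

(a) Let $p=Q(3)$. Fix an even $q$ so large that a maximum matching in $G(q,p)$ has expected size at least $q/5$. Such a $q$ exists: a maximal matching with fewer than $q/4$ edges leaves an independent set of size $q/2$, an event of probability at most $2^q(1-p)^{\binom{q/2}2}\to0$.

Let $n=qm$ and $\delta=1/(4q\sqrt n)$. Take a binary tree on $m$ leaves whose similarity $g$ has values in $[(q-1)\delta,q\delta)$. Join $q$ replicas of it, one at a time, at the values $(q-2)\delta,\dots,\delta,0$. This defines $T$ and $\gamma$.

Give weight one to pairs in different replicas, and weight $\Omega\ge m^2$ to the others. The replica roots and the inner nodes above them have gaps at least $\delta$ and $\mu_v,\nu_v\ge m^2$. All other $\Delta_v$ diverge with $\Omega$. Hence, for large $\Omega$,
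$$\Delta^2\ge\delta^2m^2/2=n/(32q^4).$$

Write $\xi=x-\gamma$. The similarities with tree $T$ lie in a subspace of dimension $n-1$ that contains $\gamma$. Their squared distance from $x$ is therefore at least
$$\|\xi\|_w^2-n-o_P(n).\tag{7}$$

We now interleave the replicas. Let $(i,a)$ denote leaf $i$ of replica $a$. Give $(i,a)$ and $(j,b)$ the similarity $g_{ij}$ if $i\ne j$, and $q\delta$ if $i=j$. This tree similarity $\gamma'$ differs from $\gamma$ only on pairs of weight one, and by at most $q\delta$. Thus $\|\gamma-\gamma'\|_w^2\le n/32$, and
$$\|x-\gamma'\|_w^2\le\|\xi\|_w^2+n/32+o_P(n).$$

For each $i$, take a maximum matching among the pairs $e=\{(i,a),(i,b)\}$ with $\xi_e\ge3$. By the law of large numbers, these matchings contain at least $n/6$ pairs with probability tending to one. Raise $\gamma'_e$ to $x_e\ge3$ on each of them. The result is still a tree similarity, and for large $n$ each change lowers the squared distance by at least $(3-q\delta)^2\ge8$.

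The squared distance is now at most $\|\xi\|_w^2-1.3n+o_P(n)$, which is below (7). No tree has more inner nodes than the binary tree $T$, so no penalty restores $T$ as a minimizer.

(b) Let $\hat\gamma$ be the fitted similarity. The vector $\hat\gamma-\gamma$ lies in one of at most $(2n)^{2n}$ fixed subspaces, each of dimension at most $2n$. Since $\|x-\hat\gamma\|_w\le\|\xi\|_w$, its norm is at most twice that of the projection of $\xi$ on this subspace. A chi-square tail bound and a union bound give $\|\hat\gamma-\gamma\|_w^2\le C'n\log n<\Delta^2$ with probability at least $1-1/n$. By Proposition 1, the MLT has every cluster of $T$. As $T$ is binary, they are equal. ∎

### F. Proof of Theorem 4

(a) A union bound with $Q(t)\le\frac12e^{-t^2/2}$ shows that the following hold together with probability at least $1-\alpha$.

1. For all disjoint clusters $A,B$ of $T$, the score is at most their true similarity. There are fewer than $2n^2$ such pairs.
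2. For the children $A,B$ of each inner node, the standardized errors of $\bar x(A,B)$ and of the contrast in step 2 are at least $-z'$.
3. If the root has at least three children, the contrast of each pair of them is at most $z$. These contrasts have mean zero.

Suppose inductively that the current clusters are clusters of $T$, and that some inner node is not yet formed. Call an unformed inner node *ready* if both its children are current. The children of a ready node $v$ have score at least
$$\gamma_v-(z+z')/\sqrt{\mu_v}>\gamma_{f(v)},$$
because $\delta_v\sqrt{\mu_v}\ge\Delta$.

Consider any current pair that is not the pair of children of a ready node, and let $u$ be its nearest common ancestor. Some ready node $v$ lies strictly below $u$, so the score of this pair is at most $\gamma_u\le\gamma_{f(v)}$. The algorithm therefore chooses the children of a ready node $v$.

The pairs leaving $S(v)$ have similarity at most $\gamma_{f(v)}$ and total weight at least $\nu_v$. The contrast is thus at least $\Delta_v-z'>z$, and the merge takes place. Once all inner nodes are formed, either two clusters remain or item 3 stops the algorithm.

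(b) Divide $S$ into two nearly equal halves, with weight $n$ within each half and weight one across. Choose a uniformly random matching of size $m=\lfloor n/4\rfloor$ across the halves. Put $\gamma=\delta$ on the matching and zero elsewhere, where $\delta=(2+\sqrt2-\epsilon/2)\sqrt{\log n}$. Then $T\in\mathcal F_2$ and $\Delta\ge\delta/\sqrt{1+1/n}$.

The Bayes rule selects the matching of size $m$ with the largest sum of observations. The smallest observation on the true matching is $(2-\epsilon/2+o_P(1))\sqrt{\log n}$. There are at least $m^2$ cross pairs of unmatched objects, and their largest observation is $(2+o_P(1))\sqrt{\log n}$. Exchanging these two pairs increases the sum. The Bayes error therefore tends to one. This is the extreme-value comparison familiar from sparse support recovery [14]. ∎

### G. Proof of Proposition 3

For the weights of one copy, the margin is at least $7z$. We show that the algorithm follows an ideal run that depends on the data only through $x^1$.

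*A fixed family of sets.* For an inner node $v$, let $G_v$ be the weighted graph on its child clusters. Let $\mathcal K$ consist of the singletons and the leaf sets of the strong subsets of all $G_v$. It contains every cluster except $S$. Its members are nested or disjoint, so $|\mathcal K|\le2n$. Each member is a union of sibling clusters, so $\gamma$ is constant between disjoint members.

Consider a partition $P\subseteq\mathcal K$. A node is *open* if its cluster is not contained in a part. It is *ready* if it is open and has no open child. Assume for now that some inner node is open, so that all ready nodes are inner. For ready $v$, let $U_v$ be the set of parts inside $S(v)$. Call $K$ *legal* if it is strong in some $U_v$.

We claim that merging a legal set keeps $P\subseteq\mathcal K$. Take any $K\subseteq U_v$ with $|K|\ge2$, and let $K^\circ$ be the set of children of $v$ that it covers. A part $A\in K$ containing several children is strong in $G_v$, so $\mu(A)>\mu(K^\circ)$. No minimum cut of $K^\circ$ can therefore divide $A$. Hence $K$ and $K^\circ$ have the same minimum cuts.

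If $K^\circ$ is not strong, take a maximal $K'\supsetneq K^\circ$ with $\mu(K')\ge\mu(K^\circ)$. This set is strong, hence a union of parts, and so $K$ is not legal. This proves the claim.

*The ideal run.* The ideal run always merges the legal set with the largest $\ell$, until no inner node is open. With high probability, $\bar x^1(A,B)$ has error at most $z/\sqrt{w(A,B)}$ for all disjoint $A,B\in\mathcal K$, and for all minimum cuts of strong subsets of the $G_v$. By cut counting there are $O(n^3)$ such statistics. Condition on such an $x^1$. The partitions and thresholds of the ideal run are now fixed.

For one of these partitions, let $t^*$ be the largest value of an open node that is not ready. For $t\ge t^*$, the array $\gamma-t$ on $P$ is flat. Its nontrivial groups are the $U_v$ with $\gamma_v>t$.

The ideal run gives rise to at most $9n^4$ such flat problems, all fixed independently of $x^2$. The solver succeeds on all of them with probability at least $1-9n^{-6}$. The sets examined are independent of $x^3$, so with high probability each $\bar x^3(A_K,B_K)$ has error at most $z/\sqrt{\mu(K)}$. Assume these events.

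*For $t\ge t^*$, the candidates are exactly the legal sets with $\ell(K)\ge t$.* Suppose $K\subseteq U_v$ is legal and $\ell(K)\ge t$. Then $\gamma_v-t\ge3z/\sqrt{\mu(K)}$. By (S1) and (S2), $K$ lies in a class contained in $U_v$. It is strong in that class and passes the test on $x^3$.

Conversely, a candidate $K$ lies in some $U_v$ by (S1), and the test on $x^3$ gives $\gamma_v-t\ge z/\sqrt{\mu(K)}$. By (S2), any $K'$ with $K\subseteq K'\subseteq U_v$ and $\mu(K')\ge\mu(K)$ lies in the same class as $K$. Thus $K'=K$, and $K$ is legal.

*Some threshold $t\ge t^*$ has a candidate.* Take an open child $v$ of a node attaining $t^*$. It is ready, by the maximality of $t^*$. The set $U_v$ is legal, and $\mu:=\mu(U_v)\ge\mu_v$. Hence
$$t^*\le\gamma_v-7z/\sqrt\mu,\qquad\ell(U_v)\ge\gamma_v-5z/\sqrt\mu.$$
The heaviest pair of parts across a minimum cut of $U_v$ has weight in $[\mu/n^2,\mu]$. Its thresholds have spacing at most $z/\sqrt\mu$, and their range covers $\gamma_v\pm7z/\sqrt\mu$. One of them therefore lies in $[t^*,\ell(U_v)]$.

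It follows that the algorithm makes the same merges as the ideal run. Once no inner node is open, it can only unite children of the root. Thus $T^+$ contains every cluster of $T$.

*Contraction.* The tree $T^+$ is independent of $x^4$. If the cluster of $k$ is not in $T$, then $m_k$ and $m_{f(k)}$ have equal means. If it is $S(v)$, their means differ by $\delta_v$, while $W_k\ge\mu_v$ and $W_{f(k)}\ge\nu_v$. The standardized difference has mean zero in the first case and at least $7z$ in the second. With high probability, (5) makes every decision correctly. ∎

### H. Proof of Lemma 2

Set
$$\phi=\Big(\frac{\varepsilon}{8L^2}\Big)^2,\quad\rho=\frac{\varepsilon s\phi}{32L^2},\quad k=\frac{CL}{\rho^2},\quad t_r=\frac s2\Big(1-\frac rL\Big).$$
We construct $H=H_0\supseteq\dots\supseteq H_L$, using one sample per round. Let $b_r$ count the edges of $H_r$ with $\theta_e\le t_r$. We will show that $b_{r+1}\le b_r/2$.

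*Decomposition.* Following [15], apply two operations to $H_r$ until neither is possible.

- Delete the edges at a vertex of positive degree less than $k$.
- In a component with $\lambda_2<2\phi$, delete a cut of conductance at most $2\sqrt\phi$.

The first operation deletes at most $k\,v(H)$ edges in total. For the second, charge $2\sqrt\phi$ to each edge endpoint on the side of smaller volume. An endpoint is charged at most $L$ times, so at most $4\sqrt\phi\,L|H|=\varepsilon|H|/(2L)$ edges are deleted. Each remaining nontrivial component $F$ has minimum degree at least $k$ and conductance at least $\phi$.

*Semidefinite program.* Let $y=\theta+\xi$ be the fresh sample. For vectors $u_A$ indexed by the vertices of $F$, put
$$D_{AB}=\|u_A-u_B\|^2,\qquad R(u)=\sum_A\deg(A)\|u_A\|^2.$$
Minimize $\sum_{e\in F}(y_e-t_r)D_e+\rho R(u)$ subject to $D_e\le1$ and $\|u_A\|\le1$. Keep the edges with $D_e\le1/2$. Over all components, these form $H_{r+1}$.

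For $e=AB$, let $c_e=\mathbf 1_A/\sqrt{\deg A}-\mathbf 1_B/\sqrt{\deg B}$. Then $\sum c_ec_e^\top$ is the normalized Laplacian, and $\|c_e\|^2\le2/k$. Hence $\|\sum(c_ec_e^\top)^2\|\le4/k$. The matrix Gaussian bound gives $\|\sum\xi_ec_ec_e^\top\|\le\rho$ with high probability. Consequently
$$\Big|\sum_e\xi_eD_e\Big|\le\rho R(u)\quad\text{for all }u.\tag{8}$$

The relation $\theta_{AB}>t_r$ partitions the vertices of $F$ into cells. Define $u^*$ by placing the cells at the corners of a regular simplex of side one, with a cell of largest volume at the origin. If $b(F)$ edges join different cells, the conductance bound gives $R(u^*)\le2b(F)/\phi$.

Compare the minimizer with $u^*$, and apply (8) to both. This yields
$$\sum_{e\in F}|\theta_e-t_r|\,|D_e-D^*_e|=\sum_{e\in F}(\theta_e-t_r)(D_e-D_e^*)\le2\rho R(u^*)\le\frac{4\rho\,b(F)}\phi.$$
A kept edge with $\theta_e\le t_{r+1}$ contributes at least $s/(4L)$ to the left side. So does a rejected edge with $\theta_e\ge s$. Over all components, there are at most $\varepsilon b_r/(2L)$ edges of these two kinds.

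Thus $b_{r+1}\le b_r/2$ and $b_L<1$, so $H_L$ has only good edges. Each round loses at most $\varepsilon|H|/L+k\,v(H)$ edges with $\theta_e\ge s$. Summing over the rounds gives the stated bound. ∎

### I. Proof of Lemma 3

First remove the edges with $y_e\ge s_0/2$ in one sample. With high probability they are good and include all edges with $\theta_e\ge s_0$. Then treat the scales in decreasing order. Fix $s$, and assume (6) at $2s,4s,\dots$; removing edges preserves this. Throughout, $G$ is the current graph and sums run over its edges.

Set $\eta=1/(2L)$ and $\beta=\eta/20$, and let $h$ be the power of two in $[24/\beta,48/\beta)$. Put
$$\varepsilon=\frac{\beta\eta}{16h},\qquad\tau=\frac M{6s},\qquad\psi_e=\min(\theta_e,hs).$$
Lemma 2 at threshold $s/4$ omits at most $\varepsilon|H|+\kappa\,v(H)/s^2$ edges, with $\kappa=O(L^{32})$. For a large enough constant, either choice of $M$ satisfies $M\ge24h\kappa/(\beta\eta)$ and $M\ge6hs_0^2$.

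*The feasible set.* For polynomial time, let
$$\mathcal X=\{X\succeq0:\ 0\le X_{AB}\le X_{AA}\le1\text{ for all }A,B\}.$$
For unrestricted time, keep only its $0/1$ matrices, which are the equivalence relations on subsets of $V$. Define
$$R(X)=\tfrac s4\sum_eX_e+\tau\operatorname{tr}X.$$
We use the level sets $K_t=\{A:X_{AA}>t\}$, as in the densest subgraph relaxation of [16]. For any nonnegative numbers $b_e$,
$$\sum_eb_eX_e\le\int_0^1\sum_{e\subseteq K_t}b_e\,dt,\qquad\operatorname{tr}X=\int_0^1|K_t|\,dt.\tag{9}$$

*The noise.* We claim that a fresh sample $y=\theta+\xi$ satisfies, with high probability,
$$\Big|\sum_e(y_e-\psi_e)X_e\Big|\le\beta R(X)\quad\text{for all }X\in\mathcal X.\tag{10}$$
We have $0\le\theta_e-\psi_e\le\sum_{s'}s'\mathbf 1\{\theta_e\ge s'\}$, where $s'$ runs over $hs,2hs,4hs,\dots$. By (6) and (9), the truncation contributes at most $(2M/(hs))\operatorname{tr}X\le\beta R(X)/2$.

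In the semidefinite case, the matrix Gaussian bound gives $|\sum\xi_eX_e|\le C\sqrt{nL}\operatorname{tr}X$. This is at most $\beta R(X)/2$, because $\tau\ge M/(6s_0)$ and $M=C\sqrt nL^2$.

In the $0/1$ case, at most $n^{2j}$ matrices have trace $j$. A union bound and the arithmetic–geometric mean inequality give
$$\Big|\sum\xi_eX_e\Big|\le C\Big(L\operatorname{tr}X\sum X_e\Big)^{1/2}\le C\sqrt{6L/M}\,R(X)\le\beta R(X)/2.$$
This proves (10).

*One round.* For $a\in[1,2]$, define the potential
$$\Phi_a(G)=\max_{K\subseteq V}\Big[\sum_{e\subseteq K}(\psi_e-as/4)_+-a\tau|K|\Big]\ge0.$$
In round $r=0,\dots,L-1$, put $a=1+2\eta r$, $a'=a+\eta$ and $a''=a+2\eta$. With fresh samples, do the following.

1. Find $X\in\mathcal X$ maximizing $\sum y_eX_e-a'R(X)$.
2. Apply Lemma 2, at threshold $s/4$, to $H=\{e:X_e\ge\eta/2\}$.
3. Remove its output from $G$, obtaining $G'$.

Write $\Phi=\Phi_a(G)$ and $\Phi'=\Phi_{a''}(G')$. We prove that $\Phi'\le\Phi/2$.

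Let $J(Y)=\sum\psi_eY_e-a'R(Y)$. By (9),
$$J(Y)\le\Phi-\eta R(Y)\quad\text{for all }Y\in\mathcal X.\tag{11}$$
Comparing $X$ with the zero matrix and using (10) gives $J(X)\ge-\beta R(X)$. Hence $R(X)\le2\Phi/\eta$.

Next, $|H|\le8R(X)/(\eta s)$ and $v(H)\le2R(X)/(\eta\tau)$. The edges of $H\cap G'$ with $\theta_e\ge s/4$ therefore have total $\psi$-value at most
$$\frac h\eta\Big(8\varepsilon+\frac{12\kappa}M\Big)R(X)\le\beta R(X).\tag{12}$$

Let $K$ attain $\Phi'$. Put $g_e=(\psi_e-a's/4)_+$ and
$$\Gamma=\sum_{e\in G,\ e\subseteq K}g_e(1-X_e)-a'\tau|K|.$$
Outside $H$ we have $1-X_e\ge1-\eta/2$. Also $a'\le(1-\eta/2)a''$. Together with (12), this gives
$$\Gamma\ge(1-\eta/2)\big(\Phi'-\beta R(X)\big).\tag{13}$$
If $\Gamma\le0$, then $\Phi'\le\beta R(X)\le\Phi/2$, as required.

Otherwise, let $p_A=1$ on $K$ and $p_A=X_{AA}$ elsewhere. Define $Y_{AB}=\min(p_A,p_B)$ if $A=B$ or $\theta_{AB}>a's/4$, and $Y_{AB}=0$ otherwise. This is the entrywise product of a minimum kernel and an equivalence relation. Both are positive semidefinite, so $Y\in\mathcal X$. Moreover,
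$$J(Y)=\sum_{e=AB}g_e\min(p_A,p_B)-a'\tau\sum_Ap_A\ \ge\ J(X)+\Gamma.$$
In particular $J(Y)\ge-\beta R(X)$, and (11) gives $R(Y)\le2\Phi/\eta$. By the optimality of $X$ and (10),
$$\Gamma\le\beta\big(R(X)+R(Y)\big)\le4\beta\Phi/\eta.$$
Now (13) gives $\Phi'\le\beta R(X)+2\Gamma\le10\beta\Phi/\eta=\Phi/2$.

*Conclusion.* After $L$ rounds, $\Phi_2(G)\le2^{-L}n^2hs\le\tau$. Each edge with $\theta_e\ge s$ contributes at least $s/2$ to the sum defining $\Phi_2$. A nonempty $K$ thus spans at most $3\tau|K|/(s/2)=M|K|/s^2$ such edges, which is (6). There are $O(L)$ scales, each using $O(L^2)$ samples. ∎

### J. Proof of Proposition 4

All three solvers start from singleton classes and merge them in phases, as in Borůvka's spanning tree algorithm. Each phase uses fresh copies. As long as the classes lie within groups, the weighted means of $\theta$ between classes form a flat array. Fix $K$ as in (S2). The probabilistic events used below do not depend on $K$.

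(c) Phase $r=1,\dots,\lceil\log_2d\rceil$ uses a copy with weights $2^{-r}w$. It joins all pairs of classes whose standardized observed mean exceeds $z_0=C\sqrt{\log n}$. With high probability all standardized errors are smaller than $z_0$ in absolute value, which gives (S1).

Suppose $K$ meets $k$ classes, where $2\le k\le d/2^{r-1}$. Each of them has weight at least $\mu(K)/k$ to another of them. That pair has standardized true mean at least $z/\sqrt{2d}$. For $z^2=8dz_0^2$, the pair is joined. Thus $k$ is at least halved in each phase, which gives (S2).

(a), (b) Use $L$ phases and $N=O(L^4)$ equal copies in total. In a phase, regard the classes as vertices, with aggregated weights $w_e$. For each integer $j$, let $G_j$ contain the pairs with $4^j\le w_e/N<4^{j+1}$. At most $n^2$ of these graphs are nonempty.

Adding noise and rescaling turns each copy into a sample on $G_j$ with flat mean $2^j\theta$. Apply Lemma 3 to each $G_j$, and merge classes along all selected edges. These edges are good, so (S1) persists.

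Suppose $K$ meets $k\ge2$ classes before the phase and $k'$ after it. We bound the sum of $\theta_K^2w_e$ over the unselected pairs among those $k$ classes. Put $\zeta=2^j\theta_K$. An edge of $G_j$ contributes at most $4N\zeta^2$, and there are three ranges.

- If $\zeta\ge s_0$, no such edge remains.
- If $1/n\le\zeta<s_0$, apply (6) at a scale $s\in(\zeta/2,\zeta]$. The contribution of $G_j$ is at most $16NMk$. There are $O(L)$ such $j$.
- The graphs with $\zeta<1/n$ together contribute at most $3N$, by a geometric sum.

The total is at most $CLNMk$.

If $k'\ge2$, the new classes divide $K$ into $k'$ pieces. Their total crossing weight is at least $k'\mu(K)/2$, and all of it lies on unselected pairs. Therefore $k'z^2/2\le CLNMk$. Taking $z^2=4CLNM=O(L^5M)$ gives $k'\le k/2$, so after $L$ phases $K$ lies in one class. The two values of $M$ in Lemma 3 give (a) and (b). ∎
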